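# Coding versus Collusion in Weak Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client retrieves one of $M$ files from $N$ servers and accepts some leakage of the file index in exchange for a higher rate. Under perfect privacy, $(N,K)$-MDS-coded storage and replicated storage with $T$ colluding servers have the same capacity when $K=T$. The explicit WPIR trade-offs of Anand et al. share this symmetry. We study both setups over all single-round, zero-error schemes, linear or not. Let $r$ denote $K/N$ or $T/N$, and let $\rho$ be the least maximal leakage at rate $R$. We show that $2^{\rho}$ is within an additive $1$ of $M\big(r-\max\{1-r,r/2\}(1/R-1)\big)_+$ for every $r$ if $R\ge 1/2$, and for every $R$ if $r\le 2/3$. Thus the two setups agree to leading order down to rate $1/2$. We then prove that they are not equivalent. For $r\ge 19/20$, at each rate in an interval immediately below $1/2$ and for large $M$, a new MDS scheme leaks strictly less than every $T$-collusion scheme. Under mutual information leakage $\rho\to0$, the setups differ for all fixed $M\ge2$ and $2\le K=T<N$: the download saved over perfect privacy is $\Theta(\sqrt\rho)$ with MDS storage, but only $\Theta(\rho)$ with collusion.

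## I. Introduction

A private information retrieval (PIR) protocol lets a client download one of $M$ files from $N$ servers without revealing which one. Its rate is the file size divided by the expected download, and the supremum of the rates is the capacity. Sun and Jafar found the capacity for replicated servers, first without collusion [1] and then when any $T$ servers may pool their queries [2]. Banawan and Ulukus [3] found it for non-colluding servers that store the files under an $(N,K)$ MDS code. With $r=T/N$ or $r=K/N$, the capacity in each case is $1/D_0$, where
$$D_0=1+r+\dots+r^{M-1}.$$

Weak PIR (WPIR) permits a bounded leakage, usually measured by mutual information or by maximal leakage [4]. Schemes for replicated, non-colluding servers were developed in [5]–[7], and the single-server problem was solved in [8]. The multi-server converses of [5] were shown to be tight for two files and two servers, under restrictions on the schemes. For MDS storage, schemes with numerically optimized parameters appear in [9].

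Anand, Seshadri, Krishnan and Kurri [10] gave explicit trade-offs for the MDS and $T$-collusion setups, by time-sharing a capacity-achieving protocol with a clean download of the desired file. They remarked that the two sets of formulas coincide when $T$ replaces $K$. Their sequel [11] proves these trade-offs optimal within their own class of schemes, for $r\le0.60199$ under maximal leakage and for $r\le 0.79587$ under mutual information. It does not give a converse for arbitrary schemes. This leaves two questions. What are the optimal trade-offs? Does the symmetry between $K$ and $T$ belong to the problem, or only to the schemes?

The contributions and organization of this work are as follows. Section II gives the model and its entropy inequalities.

- In Section III, we determine the least value of $2^\rho$ under maximal leakage to within an additive $1$, in both setups and for every $M$, provided that $R\ge1/2$ or $r\le2/3$ (Theorem 1). The converse gives the servers a guessing rule built from Shapley values and a Nash equilibrium.
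- In Section IV, we give an MDS scheme that sends decoy requests only to selected servers, and a stronger converse that holds under collusion. For $r\ge19/20$ and large $M$, they separate the setups immediately below rate $1/2$ (Theorem 2).
- In Section V, we separate the setups at small mutual information leakage, for all $M\ge2$ and $2\le K=T<N$ (Theorem 3).

*Notation:* We write $[a:b]=\{a,\dots,b\}$, $\mathcal M=[1:M]$ and $(x)_+=\max\{x,0\}$. For $S\subseteq\mathcal M$, we write $\bar S=\mathcal M\setminus S$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. For a set function $f$, we write $f(j|S)=f(S+j)-f(S)$. Logarithms are to base 2.

## II. System Model and Preliminaries

The files $W_1,\dots,W_M$, $M\ge2$, are independent, uniform and of equal size. There are two setups.

- *MDS setup.* Each file is encoded separately by a linear $(N,K)$ MDS code with $K<N$. Server $l$ stores the coded part $C_{l,j}$ of each $W_j$. An *observer* is a single server, and $r=K/N$.
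- *$T$-collusion setup.* Every server stores all files. An *observer* is a set of $T<N$ servers, and $r=T/N$.

Throughout, $c=1-r$ and $\sigma=r/c$.

The desired index $\theta$ is uniform on $\mathcal M$. The client sends one query to each server, and $\theta$ and the queries are jointly independent of the files. Each answer is an arbitrary function of the query and the stored data, with length determined by the query. Given $\theta$ and the queries, the answers must determine $W_\theta$. The rate $R$ is $H(W_1)$ divided by the expected total answer length.

Let $V$ be a uniformly random observer, independent of everything else. Its *view* consists of $V$ and its queries $Q_V$. As in [10], the privacy metrics are
$$\rho^{\mathsf{MaxL}}=\max_v\log\sum_q\max_k \mathsf P(Q_v=q\mid\theta=k),\qquad \rho^{\mathsf{MIL}}=I(\theta;Q_V\mid V).$$
We denote by $\rho_{\mathsf{MDS}}(R)$ and $\rho_{\mathsf{col}}(R)$ the infimum of $\rho^{\mathsf{MaxL}}$ over schemes of rate at least $R$, with any file size.

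### A. The time-sharing trade-off

We use the following result [10, Theorems 3–6]. In either setup and for each $t\in[0,1]$, there is a scheme with
$$1/R=1+(1-t)(D_0-1),\qquad 2^{\rho^{\mathsf{MaxL}}}=1+tr(M-1),\qquad \rho^{\mathsf{MIL}}=tr\log M.\tag{1}$$
More generally, a random choice between two schemes averages $1/R$, and the resulting $2^{\rho^{\mathsf{MaxL}}}$ is at most the corresponding average.

### B. Rank functions

A *transcript* is a value of $\theta$ and of all $N$ queries that has positive probability. Fix one, so that the answers are functions of the files. Put $H_0=H(W_1)/K$ in the MDS setup and $H_0=H(W_1)$ under collusion. Let $A_V$ be the observer's answers and $A$ the tuple of all answers. Define
$$f(S)=H(A_V\mid W_{\bar S})/H_0,\qquad h(S)=H(A\mid W_{\bar S})/H_0 .$$
The observer can compute $f$ from its view. We write $\mathbb E_V$ for the average over $V$ with the transcript fixed.

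A *rank function* is a submodular function $f$ on the subsets of $\mathcal M$ with $f(\emptyset)=0$ and $0\le f(j|S)\le1$. The next lemma applies the entropy steps of [2], [3] to a single transcript.

**Lemma 1.** The function $f$ is a rank function, and $\mathbb E f(\mathcal M)\le r/R$. For every transcript with $\theta=k$, every $S\not\ni k$, and every weight $a=a(V)\in[0,1]$ with $\mathbb E_Va\le r$,
$$\mathbb E_V f(S+k)\ge r+\mathbb E_V[a f(S)].\tag{2}$$
Under collusion, we also have $f(j|U)\le h(j|U)\le1$ for all $j$ and $U$, and
$$\mathbb E_Vf(S+k)\ge r\,h(S+k)=r(1+h(S)).\tag{3}$$

*Proof.* For $j\notin S$, we have $H_0f(j|S)=H(W_j)-H(W_j\mid A_V,W_{\bar S-j})$. This is nonnegative and does not increase as $S$ grows. At $S=\emptyset$, it is at most the entropy $H_0$ of what the observer stores about $W_j$. So $f$ is a rank function. Bounding entropies by answer lengths gives $\mathbb Ef(\mathcal M)\le r/R$.

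Correctness gives $h(S+k)=h(S)+H(W_k)/H_0$. In the MDS setup, any $K$ servers have independent contents given $W_{\bar S}$. Writing $f_l$ for the function of server $l$, every $K$-set $\mathcal K$ therefore satisfies
$$\sum_l f_l(S+k)\ge K+h(S)\ge K+\sum_{l\in\mathcal K}f_l(S).$$
Choosing the $K$ largest values of $f_l(S)$ gives (2).

Under collusion, (3) is Han's inequality [12]. The expression for the increments above gives $f(j|U)\le h(j|U)\le1$. Hence $f\le h$, and (3) implies (2). ∎

## III. The Trade-off under Maximal Leakage

Suppose that each rank function $f$ is assigned *scores* $\tau_k(f)\ge0$ with $\sum_k\tau_k(f)\le1$. An observer may guess index $k$ with probability $\tau_k(f)$. The definition of maximal leakage gives
$$\mathbb E\,\tau_\theta(f)\le 2^{\rho^{\mathsf{MaxL}}}/M.\tag{4}$$
We construct scores that favor the desired file whenever the download is small.

### A. The guessing rule

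Order $\mathcal M$ uniformly at random, and let $S$ be the set of indices before $k$. Angle brackets denote averages over random orders. The Shapley value [13] of $k$ is $\phi_k=\langle f(k|S)\rangle$. By telescoping, $\sum_k\phi_k=f(\mathcal M)$.

Let $\mathcal L\ni k$ be a set of $\ell$ indices, called a *list*. In the random order, refill the positions occupied by $\mathcal L$ with $j_1,\dots,j_\ell$, where $j_\ell=k$ and $j_1,\dots,j_{\ell-1}$ is an independent uniform ordering of $\mathcal L-k$. Let $S_i$ be the set of indices before $j_i$. Then $S_i$ has the law of $S$ conditioned on $k$ being the $i$-th member of $\mathcal L$. This event has probability $1/\ell$. Define
$$u_k(\mathcal L)=\frac1\ell+\frac1\ell\sum_{i<\ell}\big\langle f(k|S_i)-f(j_i|S_i)\big\rangle=\phi_k-\frac{\langle B\rangle-1}{\ell},\tag{5}$$
where $B=\sum_{i\le\ell}f(j_i|S_i)$. Since $S_i+j_i\subseteq S_{i+1}$, for $\ell\ge2$ we have
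$$B\le f(\mathcal M)-f(S_1),\qquad B\le1+f(\mathcal M)-f(S_2).\tag{6}$$

**Lemma 2.** There are scores with the following properties.

1. If $f(\mathcal M)<1$, then $\tau_k=(2-f(\mathcal M))\phi_k$.
2. For every $f$ and $k$, either $\tau_k\ge\phi_k$, or $\tau_k\ge u_k(\mathcal L)$ for some list $\mathcal L\ni k$ with $\ell\ge2$.

*Proof.* If $f(\mathcal M)<1$, the stated scores sum to $f(\mathcal M)(2-f(\mathcal M))\le1$, and $\tau_k\ge\phi_k$.

Suppose that $f(\mathcal M)\ge1$. If $k$ is uniform on $\mathcal L$ and $i<\ell$, then $k$ and $j_i$ are exchangeable given $S_i$. Hence $\sum_{k\in\mathcal L}u_k(\mathcal L)=1$.

Consider the finite game in which each index chooses whether to join the list. A member $k$ of the resulting list $\mathcal L$ receives $u_k(\mathcal L)$, and a non-member receives $0$. Fix a mixed equilibrium, which exists by Nash's theorem [14], and let $\tau_k$ be the expected payoff of $k$. These payoffs sum to at most $1$. Deviating to stay out shows that $\tau_k\ge0$. Deviating to join shows that $\tau_k\ge u_k(\mathcal L)$ for some $\mathcal L\ni k$. Finally, $u_k(\{k\})=1\ge\phi_k$. ∎

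We use these scores from now on. For a transcript with $\theta=k$, we abbreviate
$$J=\mathcal M-k,\qquad m(S)=f(k|S),\qquad \tau=\tau_k,\qquad\phi=\phi_k .$$
An observer is *plain* if $\tau\ge\phi$. Otherwise it is *listed*, and we fix a list for it as in Lemma 2.

### B. An inequality for each transcript

**Lemma 3.** Let $f$ be a random rank function, taking finitely many values, that satisfies (2) for a fixed $k$. Then
$$\mathbb E_V[f(\mathcal M)+\sigma\tau]\ge\sigma\quad\text{if } r\le\tfrac23,\qquad\quad \mathbb E_V[f(\mathcal M)+2\tau]\ge3r\quad\text{if } r\ge\tfrac23 .$$

*Proof.* For $r>2/3$, keep $f$ with probability $2/(3r)$ and otherwise replace it by the zero function, whose scores are zero. The result satisfies (2) with $r=2/3$, because a weight of mean at most $2/3$ has conditional mean at most $r$ on the kept part. So the second statement follows from the first. Assume now that $r\le2/3$, so that $\sigma\le2$ and $c\ge1/3$.

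*Thresholds.* Put $F=f+2-\sigma$. For $S\subseteq J$, let $\eta(S)$ be the least number with $\mathsf P_V(F(S)\le\eta(S))\ge c$. It is nonnegative and nondecreasing in $S$. Define
$$e(S)=(\eta(S)-F(S))_+,\qquad \tilde m(S)=m(S)-e(S)=\min\{m(S),F(S+k)-\eta(S)\},$$
$$\eta=\eta(J),\qquad y=2-\eta,\qquad\delta(S)=\eta-\eta(S),\qquad z=F(\mathcal M)-\eta .$$
The quantities $\eta$, $y$ and $\delta$ do not depend on the observer. The definitions give
$$\tilde m(S)\le\min\{1,z+\delta(S)\},\qquad e(S)\ge-z-\delta(S),\qquad \mathsf P_V(z<0)\le c.\tag{7}$$

In (2), take $a=0$ where $F(S)<\eta(S)$ and $a=1$ where $F(S)>\eta(S)$. Choose its value on ties so that $\mathbb E_Va=r$. Then (2) reads $\mathbb E_V[m(S)+(1-a)F(S)]\ge2c$. Also $\mathbb E_V[(1-a)F(S)]=c\eta(S)-\mathbb E_Ve(S)$. Hence
$$\mathbb E_V\tilde m(S)\ge c\,(y+\delta(S)).\tag{8}$$
In particular, $\mathbb E_Vz\ge\mathbb E_V\min\{z,1\}\ge cy$.

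Our goal is $\mathbb E_V[z+\sigma\tau]\ge y$. If $\eta\ge2$, this follows from $cy\ge y$ and $\tau\ge0$. For $\eta<2$, it suffices to prove
$$\mathbb E_V[z/2+\tau]\ge\tfrac32cy.\tag{9}$$
Indeed, multiply (9) by $\sigma$, add $(1-\sigma/2)$ times the inequality $\mathbb E_Vz\ge cy$, and use $(1+\sigma)c=1$.

For a listed observer, write $\delta_i=\delta(S_i)$ and $e_i=e(S_i)$. By (6), $B\le z+\delta_1+e_1$ and $B\le1+z+\delta_2+e_2$. Also $\phi=\langle\tilde m\rangle+\frac1\ell\sum_i\langle e_i\rangle$. Thus (5) yields
$$\tau\ge\langle\tilde m\rangle-\frac1\ell\langle z+\delta_1-1\rangle+\frac1\ell\sum_{i\ge2}\langle e_i\rangle,\tag{10}$$
$$\tau\ge\langle\tilde m\rangle-\frac z\ell-\kappa_V,\qquad\text{where }\kappa_V=\frac1\ell\big\langle\min\{\delta_1-1,\delta_2\}\big\rangle.\tag{11}$$
For a plain observer, $\tau\ge\langle\tilde m\rangle+\langle e\rangle$.

*Case 1: $\eta\le1$.* Choose $\chi(S)\in[0,1]$ with $\langle\chi\rangle=1/2$, equal to $1$ where $\delta$ is above a median and to $0$ where it is below. Put
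$$\Psi(S)=(1-\eta)\tilde m(S)+\eta(S)\tilde m(J).$$
We claim that every observer satisfies
$$z/2+\tau+\mathbf 1_{z<0}\langle(1-\chi)\delta\rangle\ \ge\ \langle\tilde m\rangle+\langle\chi\Psi\rangle.\tag{12}$$

(a) Let $z\ge1-\eta$. By (7), $\Psi\le1-\delta$ and $\Psi\le z+\delta(1-\eta-z)\le z$. So $\Psi\le z-(z+\delta-1)_+$. The subtracted term in (10) is the integral of $z+\delta-1$ over an event of probability $1/\ell\le1/2$. By the choice of $\chi$, this gives $\tau\ge\langle\tilde m\rangle-\langle\chi(z+\delta-1)_+\rangle$. The same bound holds for plain observers, and (12) follows.

(b) Let $0\le z<1-\eta$. Then $f(\mathcal M)\le\eta+z<1$, so Lemma 2 gives $\tau\ge\langle\tilde m\rangle+(1-\eta-z)\phi$. Since $m(S)\ge m(J)\ge\tilde m(J)$, we have $\phi\ge\langle\chi(S)(\tilde m(S)+\tilde m(J))\rangle$. It is therefore enough that
$$z+(1-\eta-z)\big(\tilde m(S)+\tilde m(J)\big)-\Psi(S)=z\big(1-\tilde m(S)\big)+\big(1-\eta-z-\eta(S)\big)\tilde m(J)$$
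be nonnegative. This holds because $1-\tilde m(S)\ge1-z-\delta(S)\ge\eta(S)$ and $0\le\tilde m(J)\le z$.

(c) Let $z<0$. Lemma 2 gives $\tau\ge\langle\tilde m\rangle+\langle e\rangle+(1-\eta)\phi$. Since $\tilde m(J)<0$, we have $\langle\chi\Psi\rangle\le(1-\eta)\phi$. By (7), $\langle e\rangle+\langle(1-\chi)\delta\rangle\ge\langle(1-\chi)(e+\delta)\rangle\ge-z/2$. This completes the proof of (12).

By (8),
$$\mathbb E_V\Psi\ge c[(1-\eta)(y+\delta)+(\eta-\delta)y]=c(y-\delta).$$
So the right side of (12) has mean at least $\frac32cy+c\langle(1-\chi)\delta\rangle$. Since $\mathsf P_V(z<0)\le c$, (9) follows.

*Case 2: $1<\eta<2$.* Taking maxima over the listed observers, put
$$\kappa=\big(\max_V\kappa_V\big)_+,\qquad\mu=\big(\max_V(\kappa_V+1/\ell_V)\big)_+,\qquad\lambda=\mu-\kappa .$$
All three are zero if no observer is listed. We have $0\le\lambda\le1/2$. If $\kappa>0$, an observer attaining it has $1/\ell\le\lambda$ and $\kappa\le\frac1\ell\langle(\delta_1-1)_+\rangle$. Hence, in all cases,
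$$\kappa\le(\eta-1)\lambda,\qquad\kappa\le\langle(\delta-1)_+\rangle.\tag{13}$$

Write $[t]=\min\{(t)_+,1\}$. For $x\ge0$,
$$[\delta_1-x]+[\delta_2-x]\ge\min\{\delta_1,1+\delta_2\}-x .$$
This is immediate unless both terms on the left equal $1$, and then it follows from $\delta_1<2$. Dividing by $\ell$ and averaging gives
$$\langle[\delta-x]\rangle\ge\mu-x/2.\tag{14}$$
Taking $x=0$ and using (13) shows that $\xi=\langle\delta\rangle-\mu-\kappa$ is nonnegative. We claim that every observer satisfies
$$z/2+\tau+\xi\mathbf 1_{z<0}\ \ge\ \langle\tilde m\rangle-\kappa+(1/2-\lambda)\min\{z,1\}.\tag{15}$$

For $z\ge0$, this is clear for plain observers. For listed observers it follows from (11), since $z/\ell+\kappa_V$ is at most $\kappa+\lambda z$ on $[0,1]$ and at most $\mu+(z-1)/2$ for $z\ge1$.

For $z=-x<0$, the function $\delta-x-[\delta-x]$ is at least $z+\delta-1$. It is also at least $-(x-\delta)_+$, and hence at least $-e$ by (7). So (10), or the bound for plain observers, combines with (14) to give
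$$\tau\ge\langle\tilde m\rangle-\big\langle\delta-x-[\delta-x]\big\rangle\ge\langle\tilde m\rangle-\xi-\kappa+x/2 .$$
This proves (15).

Averaging (15) and using (7) and (8), we obtain
$$\mathbb E_V[z/2+\tau]\ge\tfrac32cy+c(\mu+\kappa-\lambda y)-\kappa .$$
By (13), $\mu+\kappa-\lambda y=2\kappa+\lambda(\eta-1)\ge3\kappa$. Since $c\ge1/3$, (9) follows. ∎

### C. The rate-privacy trade-off

**Theorem 1.** For $R\in(0,1]$, let
$$p(R)=\Big(r-\max\{1-r,\ r/2\}\,(1/R-1)\Big)_+ .$$
In either setup, every scheme of rate at least $R$ has $2^{\rho^{\mathsf{MaxL}}}\ge Mp(R)$. If $R\ge1/2$ or $r\le2/3$, then both $\rho=\rho_{\mathsf{MDS}}(R)$ and $\rho=\rho_{\mathsf{col}}(R)$ satisfy
$$Mp(R)\le2^{\rho}\le Mp(R)+1 .$$

*Proof.* For the lower bound, average Lemma 3 over transcripts. Then apply (4) and $\mathbb Ef(\mathcal M)\le r/R$.

For the upper bound with $r\le2/3$, use (1). If $1/R\ge D_0$, take $t=0$. Otherwise take $t=1-(1/R-1)/(D_0-1)$. Since $D_0-1\le\sigma$, we have $tr\le p(R)$.

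For $r>2/3$ and $R\ge1/2$, we use a *two-file download*, adapted from the single-server schemes of [8]. The client picks a uniform $j\ne\theta$ and requests the unordered pair of files $\{\theta,j\}$. It sends this request to $K$ random servers in the MDS setup, or to one random server under collusion. All other servers receive null queries.

This scheme has rate $1/2$. An observer sees the request with probability $r$, so
$$2^{\rho^{\mathsf{MaxL}}}=c+\binom M2\frac r{M-1}=c+\frac{Mr}2 .$$
The clean download has rate $1$ and $2^{\rho^{\mathsf{MaxL}}}=c+Mr$. Time-sharing the two gives at most $c+Mp(R)$. ∎

**Remark 1.** At a fixed rate and as $M\to\infty$, the trade-off (1) has $2^{\rho^{\mathsf{MaxL}}}/M\to(r-c(1/R-1))_+$. So it attains the optimal limit at every rate exactly when $r\le2/3$. This range includes the $(3,2)$ and $(5,3)$ codes studied in [9], [10]. For a $(4,3)$ code at rate $1/2$, (1) gives the limit $1/2$, whereas the optimum is $3/8$.

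## IV. Separation below Rate One Half

### A. A new WPIR scheme for MDS-coded servers

Let $M\ge3$ and $\sigma\ge2$. Put $n=N-K$ and $q=1/(2\sigma-1)$.

*Query generation:* Let $\theta=k$. The client picks a uniform ordered pair $(i,j)$ of distinct undesired indices. It partitions the servers uniformly into three groups of sizes $n$, $K-n$ and $n$. It then selects one of the two modes below, where $C_j$ denotes the addressed server's coded part of $W_j$.

| Mode | Probability | Group 1 | Group 2 | Group 3 |
|---|---|---|---|---|
| 1 | $1-q$ | $C_j$ | $C_j,\ C_k$ | $C_j+C_k,\ C_i$ |
| 2 | $q$ | $C_i+C_j$ | $C_i+C_j,\ C_k$ | $C_i+C_j+C_k$ |

A query specifies only the unordered set of requested sums.

*Server responses:* Each server returns the requested sums.

*Correctness and rate:* Groups 1 and 2 supply $K$ coordinates of the interfering codeword, which is $C_j$ in mode 1 and $C_i+C_j$ in mode 2. The client reconstructs this codeword and cancels it from group 3. It then has $K$ coded parts of $W_k$, which suffice. The modes download $2K+n$ and $2K$ parts respectively. Hence $1/R=2+x_0$, where
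$$x_0=\frac{1-q}{\sigma}=\frac{2(\sigma-1)}{\sigma(2\sigma-1)} .$$
The request for $C_i$ in mode 1 is a decoy. It makes group 3 of mode 1 indistinguishable from group 2 of mode 2.

**Lemma 4.** This scheme has $2^{\rho^{\mathsf{MaxL}}}\le Mr\Big(\frac12-\frac{3\sigma-2}{12(\sigma-1)}x_0\Big)+1$.

*Proof.* A server lies in the three groups with probabilities $c$, $r-c$ and $c$. There are five forms of query.

| Form | Number of queries | Largest probability given $\theta$ |
|---|---|---|
| $C_a$ | $M$ | $(1-q)c/(M-1)$ |
| $C_a+C_b$ | $\binom M2$ | $qc/\binom{M-1}2$ |
| $C_a,\ C_b$ | $\binom M2$ | $(1-q)(r-c)/(M-1)$ |
| $C_a+C_b,\ C_e$ | $M\binom{M-1}2$ | $q(r-c)/\binom{M-1}2$ |
| $C_a+C_b+C_e$ | $\binom M3$ | $qc/\binom{M-1}2$ |

In the fourth row, all three indices give the same probability because $(1-q)c/2=q(r-c)$. The first two rows contribute at most $3c\le1$. The other three contribute $Mqc\,(\sigma(\sigma-1)+1/3)$, which equals the stated main term. ∎

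### B. A stronger converse for $T$-collusion

The decoy above is seen, and paid for, at only a fraction $c$ of the observers. Under collusion, interference seen by any observer is counted in $h$, and (3) charges for it in full.

**Lemma 5.** In the $T$-collusion setup with $\sigma\ge5$, fix a transcript and write $\mathbb E_Vf(\mathcal M)=r(2+x)$. Then
$$\mathbb E_V\tau\ge r\Big(\frac12-\frac{\sigma+10}{6\sigma}\,x\Big).$$

*Proof.* For $x\le0$, this follows from Lemma 3, since $(\sigma+10)/(6\sigma)\le1/2$. For $x\ge3$, the right side is negative. Let $0<x<3$. We must show that
$$\mathbb E_V\tau/c\ge\sigma/2-(\sigma+10)x/6.\tag{16}$$
Write $d=m(J)\in[0,1]$. By Lemma 1,
$$f(J)\le h(J)\le1+x,\qquad\mathbb E_Vm(S)\ge c(\sigma-h(S)).\tag{17}$$

*Case 1: $1\le x<3$.* For a listed observer, the first expression in (5) gives
$$\tau\ge\frac{1+(\ell-1)d-\min\{\ell-1,1+x\}}{\ell}\ge\frac23d-\frac{1+x}6 .$$
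The last inequality is affine in $d$. At $d=0$ and $d=1$ it reads
$$\frac{\min\{\ell-2,x\}}\ell\le\frac{1+x}6,\qquad\frac{\min\{\ell-1,1+x\}}\ell\le\frac{3+x}6 .$$
Both hold for $1\le x\le3$, as is seen by taking $\ell=2,3,4$ and $\ell\ge5$ in turn. Plain observers have $\tau\ge d$ and satisfy the same bound. Now (17) gives
$$\mathbb E_V\tau/c\ge\sigma/2-\sigma x/6-5(1+x)/6,$$
which implies (16) because $x\ge1$.

*Case 2: $0<x<1$.* Choose $j\in J$ to maximize $\langle h(j|S)\mid j\notin S\rangle$, and call the maximum $v\in[0,1]$. Put $w=\langle\mathbf 1_{j\notin S}(m(S)-d)\rangle$, so that $\phi\ge d+w$.

If the observer is plain or has $\ell\ge3$, then $B\le f(\mathcal M)\le d+1+x$ gives
$$\tau\ge w+2d/3-x/3.\tag{18}$$

Suppose instead that its list is $\{k,i\}$, and put $b=\langle f(i|S_1)\rangle$. Then $b\le v$ by Lemma 1, and $b\le f(\{i\})$. The set $S_2$ contains $i$, and it contains each index of $J-i$ with probability $2/3$. Expanding $f(S_2)-f(\{i\})$ along a fixed order and using submodularity gives
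$$\langle f(J)-f(S_2)\rangle\le\tfrac13\big(f(J)-f(\{i\})\big)\le\tfrac13(1+x-b).$$
Since $m(S_2)\le d+f(J)-f(S_2)$, we get $\langle B\rangle\le b+d+(1+x-b)/3$. Therefore
$$\tau\ge w+d/2+(1-v)/3-x/6.\tag{19}$$

Let $G=\min\{(2-x)/3,\ 1/2-x/6+(1-v)/3\}$. By comparison at $d=0$ and $d=1$, each of (18) and (19) implies
$$\tau\ge w+Gd-\frac x3(1-d)=\langle\mathbf 1_{j\notin S}\,m(S)\rangle+\Big(G+\frac x3-\frac12\Big)d-\frac x3 .$$
The last coefficient of $d$ is nonnegative. Also $\langle h(S)\mid j\notin S\rangle\le1+x-v$. So (17) gives
$$\mathbb E_V\tau/c\ge G(\sigma-1-x)+v/2-x(2+x)/3 .$$
If $G=(2-x)/3$, this exceeds the right side of (16) by $(1-x)(\sigma-4)/6+v/2\ge0$. For the other value of $G$, the inequality $(\sigma-1-x)/3\ge1/2$ shows that it is at least $\sigma/2-(\sigma+6+x)x/6$. This proves (16). ∎

### C. Comparison of the two setups

**Theorem 2.** Let $K=T$, $M\ge3$ and $\sigma\ge5$. For $0<x\le x_0$ and $R=1/(2+x)$,
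$$2^{\rho_{\mathsf{MDS}}(R)}\le Mr\Big(\frac12-\frac{3\sigma-2}{12(\sigma-1)}x\Big)+1,\qquad 2^{\rho_{\mathsf{col}}(R)}\ge Mr\Big(\frac12-\frac{\sigma+10}{6\sigma}x\Big).$$
In particular, if $r\ge19/20$, then at each such rate
$$\liminf_{M\to\infty}\big(\rho_{\mathsf{col}}(R)-\rho_{\mathsf{MDS}}(R)\big)>0 .$$

*Proof.* For the first bound, time-share the scheme of Lemma 4 with the two-file download. For the second, average Lemma 5 over transcripts and apply (4) and $\mathbb Ef(\mathcal M)\le r/R$. The first slope exceeds the second by
$$\frac{\sigma^2-20\sigma+20}{12\sigma(\sigma-1)},$$
which is positive for $\sigma\ge19$. ∎

**Remark 2.** By Theorem 1, the difference between the two leakages tends to zero at every $R\ge1/2$. So $1/2$ is the smallest threshold above which the setups agree asymptotically for all $r$.

## V. Separation under Mutual Information Leakage

Let $\Delta(\rho)$ be the supremum of $D_0-1/R$ over schemes with $\rho^{\mathsf{MIL}}\le\rho$. This is the normalized download saved by allowing leakage $\rho$. In this section, implied constants depend only on $N$ and $M$.

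### A. A scheme for MDS-coded servers

We reweight the random key of a capacity-achieving scheme of the type in [15]. Reweighting keys is the method of [5], [6], [9].

**Lemma 6.** In the MDS setup, $\Delta(\rho)=\Omega(\sqrt\rho)$ as $\rho\to0$.

*Proof.* Let each file consist of $N-K$ stripes, indexed by $[0:N-K-1]\subset\mathbb Z_N$. Write $C_{l,j}[s]$ for the coded symbol of stripe $s$, and set it to zero for the other $K$ values of $s$. On query $\mathbf q\in\mathbb Z_N^M$, server $l\in\mathbb Z_N$ returns $\sum_jC_{l,j}[q_j+i]$ for each $i\in[0:K-1]$. It omits sums that contain no actual stripe.

To retrieve $W_k$, the client draws a key $\mathbf z\in\mathbb Z_N^M$. It sends server $l$ the key with $l$ added to coordinate $k$. For each $i$, exactly $K$ servers contribute only interference, so the interference can be cancelled. Stripe $s$ of $W_k$ is then obtained from the $K$ distinct servers $s-z_k-i$. So the scheme is correct for every key.

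With a uniform key, each query is uniform and each sum is omitted with probability $r^M$, so $1/R=D_0$. With $z_j=N-K$ for all $j\ne k$, there is no interference and $1/R=1$. Use such a key with probability $t$, and a uniform key otherwise. This saves $t(D_0-1)$.

Given any $\theta$, the $\chi^2$-divergence of each query from the uniform distribution is at most $t^2N^M$. Hence $\rho^{\mathsf{MIL}}\le t^2N^M\log e$, and we may take $t$ proportional to $\sqrt\rho$. ∎

### B. Converse bounds

**Lemma 7.** In both setups, $\Delta(\rho)=O(\sqrt\rho)$. Under collusion with $2\le T<N$, $\Delta(\rho)=O(\rho)$.

*Proof.* Let $\pi_k$ be the posterior probability of $\theta=k$ given the view, and put $\varepsilon=\max_k|M\pi_k-1|$. Pinsker's inequality gives $\mathbb E\varepsilon^2=O(\rho)$.

For $S\not\ni k$, put $\zeta_k(S)=f(S+k)-r-rf(S)$. By (2) with $a\equiv r$, we have $\mathbb E_V\zeta_k(S)\ge0$ on every transcript with $\theta=k$. Define
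$$Z=\mathbb E\sum_{S\not\ni\theta}r^{M-1-|S|}\binom{M-1}{|S|}^{-1}\zeta_\theta(S)\ \ge\ 0 .$$
The weights are those of the recursion in [2], [3].

Let $G_s^k$ and $F_s^k$ be the averages of $f$ over the $s$-sets that contain $k$ and that avoid $k$, respectively. Put
$$\gamma_k=\sum_{s=1}^{M-1}r^{M-s}(G^k_s-F^k_s),\qquad\Gamma=\max_k|\gamma_k| .$$
Then $\sum_k\gamma_k=0$. Collecting terms gives $Z=\mathbb Ef(\mathcal M)-rD_0+\mathbb E\gamma_\theta$. Therefore
$$r(D_0-1/R)\le\mathbb E\sum_k(\pi_k-1/M)\gamma_k-Z\le\mathbb E[\varepsilon\Gamma]-Z.\tag{20}$$
Since $f\le M$, the quantity $\Gamma$ is bounded. The first statement follows by Cauchy–Schwarz.

Now consider collusion with $2\le T<N$. Call a nonnegative quantity *small* if its mean is $O(Z+\rho)$. We show that $\Gamma$ is small.

For a bounded function $X\ge0$ of the view, $\mathbb E[X\mid\theta=k]=\mathbb E[M\pi_kX]$. Splitting on the event $\varepsilon\le1/2$ gives
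$$\mathbb EX\le2\,\mathbb E[X\mid\theta=k]+O(\rho).\tag{21}$$
So if such a function is small given one value of $\theta$, it is small unconditionally, and hence given every value.

Let $\bar f_t(S)$ be the average of $H(A_{\mathcal U}\mid W_{\bar S})/H_0$ over all $t$-sets $\mathcal U$ of servers. Let $x_l(S)$ be this normalized entropy for $\mathcal U=\{l\}$. For $\theta=k\notin S$,
$$\mathbb E_V\zeta_k(S)=\big[\bar f_T(S+k)-rh(S+k)\big]+r\big[h(S)-\bar f_T(S)\big].\tag{22}$$
Both brackets are nonnegative by Lemma 1, so both are small given $\theta=k$. Fix a nonempty proper subset $S$ of $\mathcal M$.

*Step 1: an observer's answers are almost independent.* Condition on $\theta=k\in S$. By submodularity of entropy, $t\mapsto\bar f_t(S)-th(S)/N$ is concave. It vanishes at $0$ and $N$, so its value at $1$ is at most $(N-1)/(N-T)$ times its value at $T$. The latter is small by (22), applied to $S-k$. Hence the nonnegative quantity $\sum_{l\in V}x_l(S)-f(S)$, whose average over $V$ is $T\bar f_1(S)-\bar f_T(S)$, is small given $\theta=k$. By (21), it is small given every value of $\theta$.

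*Step 2: the servers have almost equal entropies.* Condition on $\theta=k\notin S$. By (22) and Step 1, $|h(S)-\sum_{l\in V}x_l(S)|$ is small. Since $V$ is independent of the transcript, this holds for each fixed $T$-set. Comparing two sets that differ by an exchange of $l$ and $l'$ shows that $|x_l(S)-x_{l'}(S)|$ is small given $\theta=k$.

Because $T\ge2$, an observer contains both $l$ and $l'$ with positive probability, and it can then compute this difference. So (21) shows that the difference is small unconditionally. Together with Step 1, this shows that $|f(S)-\bar f_T(S)|$ is small.

*Step 3: $f(S)$ is almost determined by $|S|$.* Take $k\in S$. By Step 2, $\zeta_k(S-k)$ differs from its average over $V$ by a small amount. Given $\theta=k$, that average is nonnegative and small. So $|\zeta_k(S-k)|$ is small, by (21). Induction on $|S|$ now shows that $|f(S)-(r+\dots+r^{|S|})|$ is small.

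Each $\gamma_k$ is a linear combination of the values of $f$ on proper subsets. It vanishes when these values depend only on cardinality. Hence $\mathbb E\Gamma\le C(Z+\rho)$ for a constant $C$. Splitting on the event $\varepsilon\le1/C$ gives
$$\mathbb E[\varepsilon\Gamma]\le Z+\rho+O(\mathbb E\varepsilon^2)=Z+O(\rho).$$
Substituting this in (20) completes the proof. ∎

**Theorem 3.** Fix $M\ge2$ and $2\le K=T<N$. As $\rho\to0$,
$$\Delta(\rho)=\Theta(\sqrt\rho)\ \text{ in the MDS setup},\qquad\Delta(\rho)=\Theta(\rho)\ \text{ in the $T$-collusion setup}.$$
In particular, for all sufficiently small mutual information leakage $\rho>0$, the MDS capacity is strictly larger than the $T$-collusion capacity.

*Proof.* Lemmas 6 and 7 give every bound except the lower bound under collusion. That bound follows from (1) with $t=\rho/(r\log M)$. ∎

**Remark 3.** The mutual information trade-offs of [10] have the same formula in both setups, with a saving linear in $\rho$. This is the optimal order at small leakage when $T\ge2$. For MDS storage, it falls short by a factor that grows without bound as $\rho\to0$.

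## VI. Conclusion

We have determined the least maximal leakage of MDS-coded and of $T$-collusion WPIR, to within an additive $1$ in $2^\rho$, whenever $R\ge1/2$ or $r\le2/3$. We have also shown that the symmetry between $K$ and $T$ under perfect privacy fails under both leakage metrics.

The results have limitations. The optimal trade-off for $r>2/3$ and $R<1/2$ remains open. Our separation under maximal leakage requires $r\ge19/20$, and we do not expect this constant to be sharp. The additive gap in Theorem 1 is significant when $Mp(R)$ is bounded, and Theorem 3 determines orders of growth but not constants.
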